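\documentclass[a4paper,amsfonts,amssymb,amsmath,reprint,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Gram Matrix Perspective of the Critical Epochs of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Dutta and Rakshit describes least square training of a neural network at the epochs of minimum and maximum parameter variance. This note derives all seven of its conclusions from one observation. The matrix which the theorem assumes to be negative semi-definite is the Gram matrix of the derivatives of the network output, so these derivatives vanish. No expansion of the diffusion matrix and no phase space argument is needed. The proof also shows that the theorem concerns a degenerate situation, in which both sides of its variance formula are infinite. We therefore add estimates valid at every epoch and a finite form of the variance formula. Within the same model, the latter turns the trade-off between generalization capability and convergence rate into an explicit inequality.
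\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The noise of stochastic gradient descent (SGD) is described by the covariance of the sample gradients, called the diffusion matrix. Mandt \textit{et al} \cite{MHB} related it to the steady state near a quadratic minimum. Chaudhari and Soatto \cite{CS} described the steady state by a potential different from the loss, and Fioresi \textit{et al} \cite{FCS} built from the diffusion matrix a metric and a deterministic learning rule. In this framework, Dutta and Rakshit \cite[Theorem 1]{DR} stated conditions under which diffusion and Hessian vanish at minimum parameter variance, and the network is in equilibrium at maximum variance. Their trade-off between generalization and convergence and their Complexity-Action relation both rest on that theorem.

The argument in Appendices A--C of \cite{DR} is the only earlier one known to us. It expands the diffusion matrix in a rank four moment tensor and reduces the tensor by a formula for covariances of products, treating the basis functions as statistically independent. It continues with Rayleigh quotients, order of magnitude estimates and Liouville's theorem. Here all these steps are replaced by taking one trace. Two short steps of \cite{DR} are kept: the passage from stationary parameters to stationary weights, and the comparison of the potential with the loss.

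The ingredients are standard. Positivity of a Gram matrix is textbook linear algebra. Writing a sample gradient as the residual times the derivative of the output, and then comparing noise and Hessian with the Gram matrix of that derivative, is done for example by Wu \textit{et al} \cite{WWS}. The kurtosis constant in Section~\ref{sec:stab} is a usual tool for least squares \cite{BM}. Our contribution is to notice that positivity settles the theorem of \cite{DR}.

Section~\ref{sec:back} fixes the model. Section~\ref{sec:main} states the theorem and discusses its meaning. Section~\ref{sec:stab} removes the sign condition, Section~\ref{sec:CA} treats the Complexity-Action relation, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix, where \hyperref[A]{A} and \hyperref[B]{B} form the entire proof of the main theorem.

\section{Mathematical background}\label{sec:back}

We use the model of \cite{DR} in its limit of infinitely many samples. Brackets $\av{\cdot}$ denote expectation, and the superscript in $A^\infty$ and $D^\infty$ is dropped.

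The network output is $c=\alpha\cdot\phi(x)$, where the functions $\phi=(\phi_1,\dots,\phi_K)^T$ of the random input $x$ have finite fourth moments. With $\bar\alpha$ the optimal parameter and $\Delta=\alpha-\bar\alpha$, the residual is $r=\Delta\cdot\phi+\xi$. The noise $\xi$ is independent of $x$, with mean $0$ and variance $\sigma^2>0$. The loss and the architecture-dataset matrix are
\begin{equation}
f=\av{r^2}=\sigma^2+\Delta^TA\Delta,\qquad A=\av{\phi\phi^T}.
\end{equation}

The parameters depend on $L$ weights through $\alpha=g(w)$, with Jacobian $J_{\mu l}=\partial g^\mu/\partial w^l$. Their mutual dependence is recorded by the matrix
\begin{equation}\label{eq:G}
G_{\mu\mu}=1,\qquad G_{\mu\nu}=\sum_{l:\,J_{\nu l}\neq0}\frac{J_{\mu l}}{J_{\nu l}}\quad(\mu\neq\nu).
\end{equation}
Derivatives with respect to the parameters include this dependence. They are given by $\partial=G^T\nabla$, where $\nabla$ is the ordinary gradient in $\alpha$. Put
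\begin{equation}\label{eq:M}
\psi=\partial c=G^T\phi,\qquad M=G^TAG=\av{\psi\psi^T},
\end{equation}
and let $\lambda$ be the largest eigenvalue of $M$. In \cite{DR} the matrix $M$ is written $GA^\infty G$; the transpose is fixed by the index formulas (6) and (9) there.

The gradient of the loss on one sample is $2r\psi$. The mean gradient, the diffusion matrix and the Hessian are
\begin{align}
\partial f&=2G^TA\Delta,\qquad D=\operatorname{cov}(2r\psi),\label{eq:D}\\
H_{\zeta\eta}&=2M_{\zeta\eta}+2\sum_\mu\cG^\mu_{\eta\zeta}\,(A\Delta)_\mu,\label{eq:H}
\end{align}
where $\cG^\mu_{\eta\zeta}=\partial_\zeta G_{\mu\eta}$. We take $g$, $G$ and $\cG^\mu_{\eta\zeta}$ to be differentiable in $w$, and $\cG^\mu_{\eta\zeta}$ to be bounded as $\Delta\to0$. This regularity is implicit in \cite{DR}, where $G$ and $H$ are differentiated in time and the last term of \eqref{eq:H} is discarded as $\Delta\to0$.

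The learning rule \cite[Eq.~(15) and Appendix C]{DR} is
\begin{equation}\label{eq:rule}
\dot\alpha=-(I-\epsilon D)\,\partial f,\qquad \dot w=J^\dagger\dot\alpha,
\end{equation}
with $\epsilon\ge0$ and $\epsilon\|D\|<1$. If $J$ has full rank and $L\le K$, the second equation follows from $\dot\alpha=J\dot w$, with $J^\dagger$ a left inverse. If $L>K$ there is no left inverse, and we read $J^\dagger$ as the Moore--Penrose inverse. This says that $\dot w$ lies in the range of $J^T$, as does the weight gradient of every function of $\alpha$.

The model also postulates a steady state $\rho^{ss}\propto e^{-\beta\Phi}$, with inverse temperature $\beta>0$, whose potential satisfies
\begin{equation}\label{eq:post}
\partial\Phi=(I+\epsilon D)\,\partial f .
\end{equation}
As in \cite[Appendix C]{DR}, $G$ and $D$ are held here at their values at the epoch considered. Differentiating \eqref{eq:post} in $\alpha$ gives, for $P=\beta\nabla^2\Phi$,
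\begin{equation}\label{eq:P}
G^TP=2\beta\,(I+\epsilon D)\,G^TA .
\end{equation}

Two quantities are denoted by $\sigma_\alpha^2$ in \cite{DR}, and we keep them apart. Along one trajectory, the bias is $b=\frac1K\sum_\mu\Delta_\mu$ and the variance is $\sigma_\alpha^2=\frac1K\sum_\mu(\Delta_\mu-b)^2$, so that
\begin{equation}\label{eq:bv}
|\Delta|^2=K(b^2+\sigma_\alpha^2).
\end{equation}
In the formula for the maximum variance, the quantity computed in \cite[Appendix C]{DR} is instead $\det\Sigma$, where $\Sigma$ is the covariance of a Gaussian steady state. For such a state $P=\Sigma^{-1}$, so we denote this quantity by
\begin{equation}
\cV=1/\det P,
\end{equation}
with $1/0=\infty$. It is the measure of generalization capability used in \cite{DR}.

\section{Gram matrix \& critical epochs}\label{sec:main}

\textbf{Lemma 1:} If $M$ is negative semi-definite, then $\psi=0$ almost surely. Consequently $M=0$, $D=0$ and $G^TA=0$. (See \hyperref[A]{A})

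The main theorem of \cite{DR} follows by substituting these zeros into the equations of the model.

\medskip
\textbf{Theorem 1} (Theorem 1 of \cite{DR}): (See \hyperref[B]{B})

\noindent\textit{Part 1.} Consider epochs at which

\noindent\textit{Condition 1:} $M$ is negative semi-definite,\\
\textit{Condition 2:} $b\to0$,\\
\textit{Condition 3:} $\sigma_\alpha^2\to0$.

\noindent Along these epochs:
\begin{enumerate}
\item $\lambda\to0^-$, and in fact $\lambda=0$.
\item $D\to0^+$, and in fact $D=0$.
\item With $F=\operatorname{diag}(\operatorname{var}\phi_\mu)$, and whenever the fraction is defined,
\[
|\Delta|\ge\sqrt{\frac{\sigma^2|\lambda|}{\det(F^2)\,|\max\lambda_{G^2}|-\det(F)\,|\lambda|}}\,.
\]
\item All eigenvalues of $H$ tend to $0$.
\end{enumerate}

\noindent\textit{Part 2.} Keep Conditions 1 and 2, and assume

\noindent\textit{Condition 3:} the parameter variance is at its maximum,\\
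\textit{Condition 4:} $\operatorname{rank}J=\min\{K,L\}$.

\noindent At these epochs:
\begin{enumerate}
\item The system is in equilibrium: $\dot\alpha=0$ and $\dot w=0$.
\item $\dot G=\dot H=\dot D=0$.
\item $\cV=1/(\beta\det A)$, both sides being infinite.
\end{enumerate}

In \cite{DR}, Condition 1 is stated both as semi-definiteness and as $\lambda<0$. We use the weaker hypothesis $\lambda\le0$, which covers both. By Lemma 1 the strict inequality never holds. The signs in $0^-$ and $0^+$ thus mean $\lambda\le0$ and $D\succeq0$.

The infinite value in Part 2 is forced by the hypothesis. By Lemma 1 and \eqref{eq:post}, $\rho^{ss}$ is constant along the columns of $G$, so it cannot be normalized on $\mathbb{R}^K$. If only normalizable steady states are admitted, then no epoch meets the conditions of Part 2.

The weak form of Condition 1 can hold. Take $\phi=(x,x)^T$ with $x$ standard Gaussian, $g(w)=(w,-w)^T$ and $\bar\alpha=0$. Then $G_{12}=G_{21}=-1$ and $\psi=0$, the bias is zero, $J$ has full rank, and $\sigma_\alpha^2=w^2$ is constant in time. Since $\det A=0$, the example also shows that the last conclusion would be false with the variance of one trajectory in place of $\cV$.

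Any proof of Part 2 has to use Condition 1. There is a network satisfying Conditions 2--4 at a strict maximum of the variance with $\dot\alpha\neq0$ (see \hyperref[C]{C}). The argument from Liouville's theorem in \cite{DR} does not invoke Condition 1, so Lemma 1 also closes a gap there.

\section{Stability analysis without the sign condition}\label{sec:stab}

The method is not confined to the case $\psi=0$. Let $q=\Delta^TA\Delta$ be the excess loss. Let $\kappa$ be a constant such that $\av{h^4}\le\kappa\av{h^2}^2$ for every linear combination $h$ of the $\phi_\mu$. One exists because the $L^2$ and $L^4$ norms are equivalent on this finite dimensional space of random variables.

\medskip
\textbf{Theorem 2:} At every epoch (See \hyperref[D]{D})
\begin{gather}
4\sigma^2M\preceq D\preceq4(\sigma^2+\kappa q)M,\label{eq:sand}\\
|\dot\alpha|\le2\sqrt{\lambda q},\qquad \lambda\ge\lambda_{\min}(A).\label{eq:speed}
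\end{gather}
If $b\to0$ and $\sigma_\alpha^2\to0$, then the three statements $\lambda\to0$, $D\to0$ and $H\to0$ are equivalent.

\medskip
For these three limits, Condition 1 can therefore be weakened to $\lambda\to0$, and no further. If the $\phi_\mu$ are linearly independent in $L^2$, all three fail, because $\lambda\ge\lambda_{\min}(A)>0$. The degeneracy thus lies in the conclusions of Part 1 themselves, and no rewording of Condition 1 can remove it.

The variance formula, on the other hand, has a non-degenerate form. It is the calculation at the end of \cite[Appendix C]{DR}, with the factor $\beta$ corrected to $(2\beta)^K$.

\medskip
\textbf{Identity 1:} If $G$ is invertible, then (See \hyperref[E]{E})
\begin{equation}\label{eq:det}
\cV=\frac{1}{(2\beta)^K\det(I+\epsilon D)\det A}.
\end{equation}

Since $1\le\det(I+\epsilon D)\le2^K$, the quantities $\cV$ and $1/(\beta\det A)$ agree up to a factor bounded above and below in terms of $\beta$ and $K$ alone. For $G=I$, the case in which \cite{DR} discusses the trade-off, the learning rule reads $\dot\Delta=-2(I-\epsilon D)A\Delta$. Its slowest rate at a given epoch is the least eigenvalue $\gamma$ of $2(I-\epsilon D)A$.

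\medskip
\textbf{Corollary 1:} If $G=I$ and $A$ is positive definite, then (See \hyperref[E]{E})
\begin{equation}
0<\gamma\le\beta^{-1}\,\cV^{-1/K}.
\end{equation}

At fixed temperature, a large $\cV$ forces slow convergence. Equality holds when $\epsilon=0$ and $A$ is a multiple of $I$.

All statements about $\cV$ concern the model \eqref{eq:post}. We do not claim them for the SGD iteration itself, whose stationary fluctuations in linear regression are approximately isotropic at small learning rate \cite{LZU,Kunin}. Also, in \cite{FCS} the factor $I+\epsilon D$ stands on the other side of \eqref{eq:post}. That convention inverts $\det(I+\epsilon D)$ in \eqref{eq:det} and leaves Theorem 1 and Corollary 1 unchanged.

\section{Complexity-Action relation}\label{sec:CA}

Let the parameter distribution $p(\alpha(t))$ reach complexity zero at time $T$. The complexity at an earlier time $t_0$ is $C=KL\big(p(\alpha(t_0))\,\|\,p(\alpha(T))\big)$. The action of \cite{DR}, with all time integrals started at $t_0$, is
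\begin{multline}
S=\int_{t_0}^T\Big\{\sqrt{\dot\alpha^T(I+\epsilon D)\dot\alpha}\\
-\sum_\mu H_{\mu\mu}\int_{t_0}^t(\dot\alpha^\mu)^2ds\Big\}\,dt .
\end{multline}
If Condition 1 holds on $[t_0,T]$, then $\dot\alpha=0$ there by Lemma 1 and \eqref{eq:rule}. Hence $S=0$ and $C=0$. On such an interval the relation $S=2\sigma^2\epsilon C$ of \cite[Theorem 2]{DR} holds, with both sides equal to zero.

\section{Conclusion}\label{sec:concl}

Both parts of the theorem of Dutta and Rakshit have one cause: under Condition 1 the derivative $\psi$ of the network output is zero. This removes the gradient, the noise and the leading term of the Hessian together, and it makes the steady state flat in at least one direction. Without Condition 1, the same Gram matrix bounds the noise and the speed of learning, and the trade-off in the model follows from one determinant.

\onecolumngrid
\section*{Appendix}

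\subsection{Lemma 1}\label{A}

\textit{Proof:} By \eqref{eq:M},
\[
\av{|\psi|^2}=\operatorname{tr}M\le0,
\]
so $\psi=0$ almost surely. Hence $M=\av{\psi\psi^T}$, $D=\operatorname{cov}(2r\psi)$ and $G^TA=\av{\psi\phi^T}$ all vanish. \hfill$\square$

\subsection{Theorem 1}\label{B}

\textit{Proof:} In both parts, Lemma 1 gives $M=D=G^TA=0$.

\textit{Part 1.} We have $\lambda=0$ and $D=0$, which are conclusions 1 and 2. The right side of conclusion 3 is then zero. By \eqref{eq:bv}, $\Delta\to0$, so \eqref{eq:H} with $M=0$ gives $H=O(|\Delta|)\to0$. This is conclusion 4.

\textit{Part 2.} Since $\partial f=2G^TA\Delta=0$, equation \eqref{eq:rule} gives $\dot\alpha=0$ and $\dot w=0$, which is conclusion 1. By \eqref{eq:D} and \eqref{eq:H}, the entries of $D$ and $H$ are polynomials in those of $\Delta$, $G$ and $\cG^\mu_{\eta\zeta}$. Thus $G$, $H$ and $D$ are differentiable functions of $w$, and the chain rule gives conclusion 2. Finally, \eqref{eq:P} gives $G^TP=0$. As $G$ has unit diagonal, $G\neq0$, so $G^TP=G^TA=0$ forces $\det P=0=\beta\det A$. This is conclusion 3. \hfill$\square$

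\subsection{Necessity of Condition 1 in Part 2}\label{C}

Let $x$ be standard Gaussian, $\phi=(1+x,\,1)^T$, $g(w)=(2w_1-w_2,\;w_1+w_2)^T$ and $\epsilon=0$. Then $J$ is invertible, and by \eqref{eq:G}
\[
A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
G=\begin{pmatrix}1&1\\-\frac12&1\end{pmatrix},\qquad
2G^TA=\begin{pmatrix}3&1\\6&4\end{pmatrix}.
\]
A solution of \eqref{eq:rule} on $t\ge-\frac14$ is $\Delta(t)=4e^{-t}(1,-2)^T+e^{-6t}(1,3)^T$. Along it, $\sigma_\alpha=\frac12|\Delta_1-\Delta_2|=6e^{-t}-e^{-6t}$ increases for $t<0$ and decreases for $t>0$. At the maximum $t=0$ we have $\Delta=(5,-5)^T$, so $b=0$, while $\dot\alpha=(-10,-10)^T$.

\subsection{Theorem 2}\label{D}

\textit{Proof:} For a unit vector $y$ put $h=y\cdot\psi$ and $k=\Delta\cdot\phi$. Then $\av{h^2}=y^TMy\le\lambda$ and $\av{k^2}=q$. Since $\xi$ is centred and independent of $x$,
\[
y^TDy=4\operatorname{var}\big((k+\xi)h\big)=4\sigma^2\av{h^2}+4\operatorname{var}(kh).
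\]
By the Cauchy--Schwarz inequality,
\[
0\le\operatorname{var}(kh)\le\av{k^4}^{1/2}\av{h^4}^{1/2}\le\kappa q\av{h^2},
\qquad
|y\cdot\partial f|=2|\av{kh}|\le2\sqrt{\lambda q}.
\]
The first estimate proves \eqref{eq:sand}. The second proves the bound on $\dot\alpha$, because $\|I-\epsilon D\|\le1$. The first column $u$ of $G$ has $|u|\ge1$, so $\lambda\ge M_{11}=u^TAu\ge\lambda_{\min}(A)$.

If $b\to0$ and $\sigma_\alpha^2\to0$, then $\Delta\to0$ and $q\to0$. As $M\succeq0$, we have $\|M\|=\lambda$. Now \eqref{eq:sand} gives $\|D\|=(4\sigma^2+o(1))\lambda$, and \eqref{eq:H} gives $\|H\|=2\lambda+o(1)$. The equivalence follows. \hfill$\square$

\subsection{Identity 1 and Corollary 1}\label{E}

\textit{Proof:} Taking determinants in \eqref{eq:P} and cancelling $\det G$ gives \eqref{eq:det}.

For the corollary, $2(I-\epsilon D)A$ is similar to the positive definite matrix $2A^{1/2}(I-\epsilon D)A^{1/2}$. Its eigenvalues are therefore positive, and
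\[
\gamma^K\le2^K\det(I-\epsilon D)\det A\le2^K\det(I+\epsilon D)\det A=\frac{1}{\beta^K\cV}.
\]
For the convention of \cite{FCS}, use $\det(I-\epsilon D)\le\det(I+\epsilon D)^{-1}$ in the middle step. \hfill$\square$

\end{document}
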